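# A Noiseless Inner Sequence for Bilevel SGD: A Short Convergence Proof for Weighted AUC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao et al. formulate cost-sensitive weighted AUC (WAUC) learning as a bilevel problem. Their main guarantee is that an alternating stochastic gradient method finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations. We give a short, self-contained proof. We run a noiseless copy of the inner iteration along the actual outer iterates and measure its error by the inner objective gap. The theorem then follows from one contraction estimate and one cancellation. The proof covers the original stepsizes and every inner-loop length, and it recovers the explicit variance coefficient. We also examine the accompanying penalty theorem. Its convexity claim has a short proof, but its exactness claim fails under the stated parameter condition, so we prove a corrected version.

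## 1 Introduction

WAUC evaluates a scoring function over a distribution of decision thresholds. Shao et al. [1] obtain these thresholds by minimizing sampled misclassification costs. Training therefore has two levels, with thresholds at the inner level and model parameters at the outer level. Their convergence result, Theorem 6.3, states that alternating stochastic updates attain the rate of ordinary SGD. For its proof they refer to Chen, Sun and Yin [2].

The difficulty is that the inner iterate is noisy and its target moves randomly. Tab. 1 compares the existing ways of handling this.

Table 1: Comparison of analyses in which both stepsizes have the same order.

| Analysis | Inner error | What it involves |
|---|---|---|
| [2, 3] | Distance to the moving minimizer | Second-order expansion of the minimizer map |
| [4] | Distance to the minimizer at a frozen outer iterate | A discounted sum over all earlier iterates |
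| [5] | Objective gap of the noisy iterate | Min-max problems only; loses a condition-number factor against [2] |
| This paper | Objective gap of a noiseless iterate | One contraction and one cancellation |

This suggests a question:

> *Can the elementary objective-gap argument prove the bilevel theorem without weakening its variance coefficient?*

It can, once the inner noise is separated from the motion of the target. Our contributions are as follows.

- We prove an explicit bound under two simple stepsize conditions (Thm. 6.1). The proof needs no expansion of the minimizer map, no tuning parameter and no sum over past displacements.
- We deduce Theorem 6.3 of [1] by substitution (Cor. 6.2).
- We determine which claims of the penalty theorem, Theorem 5.3 of [1], hold (Prop. 7.1). The convergence proof does not use this part.

## 2 Observation and Motivation

We rely on two observations.

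**(1)** Two inner sequences driven by the same outer iterates undergo the same contraction at every step. Their distance is therefore controlled by the inner noise alone, however the target moves.

**(2)** The inner gradient vanishes at the inner minimizer. Hence the derivative of the minimizer does not appear in the gradient of the objective gap, and the ordinary descent inequality controls the effect of an outer step.

By (1), we may replace the inner iterate by a noiseless one and treat the difference as a small gradient bias. By (2), what remains is a standard descent calculation.

## 3 Preliminaries

**Notations.** Vector norms are Euclidean and matrix norms are operator norms. The outer objective is $f(w,\tau)$ and the inner objective is $g(w,\tau)$, where $\tau$ collects the inner variables. Put
$$\tau^*(w)=\arg\min_\tau g(w,\tau),\qquad F(w)=f(w,\tau^*(w)).$$
We write $L,\sigma,C$ for the constants $L_{g,1},\sigma_{g,1},\tilde C_f$ of [1].

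**Assumption 3.1 (Regularity).** The maps $f,\nabla f,\nabla g,\nabla^2g$ are Lipschitz with constants $L_{f,0},L_{f,1},L,L_{g,2}$. Each $g(w,\cdot)$ is $\mu$-strongly convex, and $F$ is bounded below.

**Assumption 3.2 (Sampling).** Sampled derivatives are unbiased and have bounded variance. The variance of a sampled inner gradient is at most $\sigma^2$.

This is the setting of [2], from which Theorem 6.3 of [1] takes its constants. The assumptions printed in [1] leave some of it implicit. In particular, those constants are defined in terms of $L_{g,2}$. The lower bound on $F$ is implicit in both papers. It is necessary, as $f(w,\tau)=w$ shows, and it holds for the WAUC loss with a bounded kernel.

We use the usual constants
$$L_y=\frac L\mu,\qquad L_f=(1+L_y)\Big(L_{f,1}+\frac{L_{f,0}L_{g,2}}{\mu}\Big).$$

**Elementary facts.** If $\nabla p$ is $\ell$-Lipschitz, then
$$p(x+v)\le p(x)+\langle\nabla p(x),v\rangle+\tfrac\ell2\|v\|^2. \tag{1}$$
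If $p$ is differentiable and $\mu$-strongly convex with minimizer $x^*$, then
$$\tfrac\mu2\|x-x^*\|^2\le p(x)-p(x^*)\le\tfrac1{2\mu}\|\nabla p(x)\|^2. \tag{2}$$
These and the implicit function theorem are the only results we quote.

## 4 Problem Formulation

Fix $(w_0,\tau_0)$ and stepsizes $\alpha,\beta>0$. Iteration $k$ starts from $\tau_k$ and takes $T\ge1$ steps
$$\tau\leftarrow\tau-\beta\nabla_\tau g(w_k,\tau;\phi), \tag{3}$$
each with a fresh sample $\phi$. The result is $\tau_{k+1}$. Then $w_{k+1}=w_k-\alpha h_k$, where
$$h_k=\nabla_wf(\xi)-\nabla^2_{w\tau}g(\phi_0)\,Q\,\nabla_\tau f(\xi),\qquad Q=\frac NL\prod_{j=1}^{N'}\Big(I-\frac{\nabla^2_{\tau\tau}g(\phi_j)}L\Big). \tag{4}$$
The derivatives in (4) are evaluated at $(w_k,\tau_{k+1})$. The samples are fresh and independent, and $N'$ is independently uniform on $\{0,\dots,N-1\}$. As in [1, 2], $C^2$ denotes a bound on the conditional second moment of $h_k$.

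This is the method of [2] with the estimator of Ghadimi and Wang [6], and it is how we read Algorithm 1 of [1]. The printed pseudocode inverts the Hessians inside the product and uses one batch symbol for all factors. We treat both as misprints.

There are two things to control: **(1)** the motion of $\tau^*(w_k)$, and **(2)** the noise in (3). We treat them in Sec. 5.1 and Sec. 5.2.

## 5 Methodology

### 5.1 The Potential

For (1), define
$$G(w,z)=g(w,z)-g(w,\tau^*(w)),\qquad \Phi(w,z)=F(w)+\frac{L_f}{L}\,G(w,z).$$
Also put $J=\nabla^2_{w\tau}g\,(\nabla^2_{\tau\tau}g)^{-1}$ and $d=\nabla_wf-J\nabla_\tau f$. Let $\mathbb E_k$ denote expectation given everything drawn before the samples in (4), and let $\bar h_k=\mathbb E_kh_k$. The following lemma is standard calculus (cf. [6]).

**Lemma 5.1.** *(a) The map $d$ is $L_f$-Lipschitz, $\|d\|\le(1+L_y)L_{f,0}$, and $\nabla F(w)=d(w,\tau^*(w))$.*

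*(b) We have $\|\nabla_w\Phi(w,z)-\nabla F(w)\|\le L_f\|z-\tau^*(w)\|$. The map $\nabla_w\Phi(\cdot,z)$ is Lipschitz with constant $L_\Phi=L_f(3+2L_y)$.*

*(c) We have $\|\bar h_k-d(w_k,\tau_{k+1})\|\le b:=L_yL_{f,0}(1-\mu/L)^N$.*

### 5.2 The Noiseless Inner Sequence

For (2), set $z_0=\tau_0$ and obtain $z_{k+1}$ from $z_k$ by $T$ exact steps
$$z\leftarrow z-\beta\nabla_\tau g(w_k,z).$$
Here $w_k$ is the algorithm's own outer iterate. The sequence $z_k$ is used only in the analysis.

**Lemma 5.2.** *If $\beta\le1/L$, then for every $k$,*
$$\mathbb E\|\tau_k-z_k\|^2\le\Big(1+\frac\mu L\Big)\frac{\beta\sigma^2}{2\mu}.$$

## 6 Convergence Analysis

Let $\Delta=\Phi(w_0,\tau_0)-\inf F$.

**Theorem 6.1.** *Suppose that Assumptions 3.1 and 3.2 hold and that*
$$\beta\le\frac1{2L},\qquad T\mu\beta\ge2L_fL_y\alpha. \tag{5}$$
*Then for every $K\ge1$,*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(w_k)\|^2\le\frac{2\Delta}{\alpha K}+L_\Phi C^2\alpha+\Big(1+\frac\mu L\Big)^2\frac{L_f^2\sigma^2\beta}{\mu}+2(1+L_y)b^2. \tag{6}$$

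The stepsizes of [1] involve three further constants $L_F,L_{yx},\eta$. Their values play no role in our proof. Put
$$\bar\alpha_1=\frac1{2L_F+4L_fL_y+2L_fL_{yx}/(L_y\eta)},\qquad A=8L_fL_y+2\eta L_{yx}C^2\bar\alpha_1,\qquad \bar\alpha_2=\frac{16T\mu L}{(\mu+L)^2A}.$$

**Corollary 6.2 (Theorem 6.3 of [1]).** *Under the same assumptions, take*
$$\alpha=\min\{\bar\alpha_1,\bar\alpha_2,K^{-1/2}\},\qquad \beta=\frac{A\alpha}{4T\mu},\qquad N\ge\max\Big\{1,\frac{L_y}4\log K\Big\}.$$
*Then for all $K,T\ge1$,*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(w_k)\|^2\le\gamma_0\Big(\frac{\mu+L}{8\mu L}\Big)^2\frac1{T\sqrt K}+\frac D{\sqrt K},\qquad \gamma_0=2\sigma^2\frac{L_f}{L_y}A^2, \tag{7}$$
*where*
$$D=2\Delta\big(1+\bar\alpha_1^{-1}+\bar\alpha_2^{-1}\big)+L_\Phi C^2+(1+L_y)^2L_yL_{f,0}^2\,(2+A/2).$$

The constant $D$ does not involve $\sigma$ and is nonincreasing in $T$. Eq. (16) of [1] is (7) with $\mu$ written as $3M\kappa e^\kappa/(1+e^\kappa)^2$, with $D$ unspecified, and with the larger coefficient
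$$\gamma=\gamma_0\big(1+5L_fL_y\bar\alpha_1+\eta L_{yx}C^2\bar\alpha_1^2/4\big).$$
The additional factor "$\alpha$" printed in $\gamma$ is the numerator of the stepsize $\alpha/\sqrt K$ of [2], which equals $1$ here. Thus $K=O(\epsilon^{-4})$ iterations bring the mean squared gradient below $\epsilon^2$.

*Remark (the constant $C$).* The rate is stated, as in [1, 2], with $C$ regarded as a constant, although $C$ can depend on $N$. Independence gives $C^2=O(1+\sup\mathbb E\|Q\|^2)$. Suppose the sampled inner Hessians lie between $\mu I$ and $LI$. Then a geometric sum gives $\mathbb E\|Q\|^2\le N/(\mu L)$, so $C^2$ hides a factor $\log K$. Averaging $Q$ over the $N$ values of $N'$ preserves its mean and gives $\|Q\|\le1/\mu$, which removes that factor. Our proof covers both estimators unchanged.

## 7 The Inner Penalty Problem

Theorem 6.3 of [1] is conditional on the regularity of the inner problem. Theorem 5.3 of [1] proposes a particular inner objective. It asserts that this objective is strongly convex and that it reproduces the cost-optimal threshold.

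Pool the scores as $s_1,\dots,s_n\in[0,1]$. Let $\omega_i=1/n_+$ for positives and $\omega_i=1/n_-$ for negatives, so that $\sum_i\omega_i=2$. For $c,\pi\in[0,1]$, put
$$R(u)=c\pi\Big(1-\sum_{i\text{ pos.}}\omega_iu_i\Big)+(1-c)(1-\pi)\sum_{i\text{ neg.}}\omega_iu_i.$$
The *cost* of a scalar threshold $\tau\in[0,1]$ is the value of $R$ at $u_i=\mathbb I[s_i>\tau]$. Let $\psi(x)=\kappa^{-1}\log(1+e^{\kappa x})$. The penalty objective derived in Appendix C.4 of [1] is
$$\mathcal L(\tau,u)=R(u)+M\psi(\tau-1)+\sum_i\omega_i\Big[M'\big(\psi(s_i-\tau)-u_i(s_i-\tau)\big)+M\psi(u_i-1)\Big],$$
and the parameter condition is
$$M'^2<6M^2\kappa^2e^{3\kappa}/(1+e^\kappa)^6. \tag{8}$$

**Proposition 7.1.** *Let $\kappa\ge8$, $M>0$, $M'\ge1$ and $a=\kappa e^\kappa/(1+e^\kappa)^2$.*

*(a) On the cube $[0,1]^{1+n}$, $\mathcal L$ is $(M+2M')a$-strongly convex in $\tau$. Under (8), it is jointly strongly convex there.*

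*(b) Under (8), the unique minimizer of $\mathcal L$ over $\tau,u\ge0$ is the origin, for every dataset.*

*(c) Drop (8), and suppose that the scores are positive and pairwise at least $2/M'$ apart. If $(\tau,u)$ minimizes $\mathcal L$ on the cube, then $\tau$ is within $1/M'$ of a threshold whose cost exceeds the optimum by at most $\varepsilon=(3M+2M')(\log2)/\kappa$.*

Part (b) refutes exactness under (8). For example, take one negative score $1/3$, one positive score $2/3$, and $c=\pi=1/2$. Threshold $0$ costs $1/4$, while threshold $1/2$ costs $0$.

Part (c) is a replacement. The cost takes finitely many values, so the nearby threshold is optimal once $\kappa$ is large with $M,M'$ fixed.

Part (a) holds only on the cube. We therefore do not claim that this particular objective satisfies Assumption 3.1. In Cor. 6.2, $\mu$ must be a true strong convexity modulus of the inner objective in use.

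## 8 Conclusion

A noiseless inner sequence separates the sampling error from the motion of the inner minimizer. A contraction bounds the first, and an objective-gap potential absorbs the second. This proves the convergence theorem of [1] with its original stepsizes and a slightly smaller explicit coefficient.

## A Related Work

**Bilevel SGD.** The estimator (4) and the hypergradient calculus come from [6]. The rate for a constant number of inner steps is due to [2], and [3] extends it to several coupled sequences. The proof in [2] shows that $\nabla\tau^*$ is Lipschitz and expands $\|\tau-\tau^*(w)\|^2$ along the outer step. It then balances the remainders using $\eta$ and the two stepsize caps. The analysis in [4] avoids smoothness of $\tau^*$ by bounding displacements from all earlier iterates.

**Gap potentials.** Adding an inner objective gap to the outer objective is an idea from min-max optimization [7, 5]. The inner gap is also used for variance-reduced bilevel methods in [8]. Our potential is of this kind. Evaluating it at the noisy iterate would cost an extra factor of order $L/\mu$ in the inner variance term, which is why we evaluate it at $z_k$.

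**Auxiliary sequences.** Virtual iterates are a standard device [9], also in coupled stochastic approximation [4, 10]. The sequence in [4] keeps the noise and freezes the outer variable, whereas ours removes the noise and lets the outer variable move. Our contribution is to combine this sequence with the gap potential.

## B Proofs

### B.1 Proof of Lemma 5.1

(a) Write $H=\nabla^2_{\tau\tau}g$. We have $\|H^{-1}\|\le1/\mu$ and $\|J\|\le L_y$. The identity $H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}$ shows that $J$ is Lipschitz with constant $(1+L_y)L_{g,2}/\mu$. Since $\|\nabla f\|\le L_{f,0}$, both bounds on $d=[\,I,\,-J\,]\nabla f$ follow.

Apply the implicit function theorem to $\nabla_\tau g(w,\tau^*(w))=0$. The Jacobian of $\tau^*$ is $-J(w,\tau^*(w))^\top$. Hence $\tau^*$ is $L_y$-Lipschitz and $\nabla F(w)=d(w,\tau^*(w))$.

(b) Since $\nabla_\tau g$ vanishes at $\tau^*(w)$,
$$\nabla_w\Phi(w,z)=\nabla F(w)+\frac{L_f}L\nabla_wg(w,z)-\frac{L_f}L\nabla_wg(w,\tau^*(w)).$$
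This gives the first claim. The three terms are Lipschitz in $w$ with constants $L_f(1+L_y)$, $L_f$ and $L_f(1+L_y)$.

(c) By independence,
$$\mathbb E_kQ=\frac1L\sum_{j<N}(I-H/L)^j=H^{-1}\big(I-(I-H/L)^N\big).$$
So $\bar h_k-d=J(I-H/L)^N\nabla_\tau f$, which has norm at most $b$. ∎

### B.2 Proof of Lemma 5.2

The map $\tau\mapsto\tau-\beta\nabla_\tau g(w_k,\tau)$ has Jacobian $I-\beta H$, so it is $(1-\mu\beta)$-Lipschitz. Each inner step applies this map to both sequences and adds conditionally centered noise to one of them. Their mean squared distance $m$ therefore satisfies
$$m_{\rm new}\le(1-\mu\beta)^2m+\beta^2\sigma^2.$$
Initially $m=0$, and outer steps do not change it. Hence at all times
$$m\le\frac{\beta\sigma^2}{\mu(2-\mu\beta)}\le(1+\mu\beta)\frac{\beta\sigma^2}{2\mu}\le\Big(1+\frac\mu L\Big)\frac{\beta\sigma^2}{2\mu}.\qquad∎$$

### B.3 Proof of Theorem 6.1

Fix $k$ and put
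$$r=L_f\|z_{k+1}-\tau^*(w_k)\|,\qquad e=L_f\|\tau_{k+1}-z_{k+1}\|+b.$$

**Inner steps.** By (1), an exact inner step lowers $G(w_k,\cdot)$ by at least $\beta(1-L\beta/2)\|\nabla_\tau g\|^2$. By (2) and (5), it therefore multiplies $G$ by at most $1-q$, where $q=\frac32\mu\beta<1$. Since $(1-q)^{-T}\ge1+qT$,
$$G(w_k,z_k)-G(w_k,z_{k+1})\ge qT\,G(w_k,z_{k+1})\ge3L_fL_y\alpha\cdot\frac\mu2\|z_{k+1}-\tau^*(w_k)\|^2.$$
The last step again uses (2) and (5). Multiplying by $L_f/L$ gives
$$\Phi(w_k,z_{k+1})\le\Phi(w_k,z_k)-\tfrac32\alpha r^2. \tag{9}$$

**Outer step.** Write $p=\nabla F(w_k)$ and $\nabla_w\Phi(w_k,z_{k+1})=p+v$. Lemma 5.1 gives $\|v\|\le r$ and $\|\bar h_k-p\|\le r+e$. Therefore
$$\begin{aligned}-2\langle p+v,\bar h_k\rangle&=-\|p\|^2+\|\bar h_k-p\|^2+\|v\|^2-\|\bar h_k+v\|^2\\&\le-\|p\|^2+3r^2+2e^2.\end{aligned}$$
The point $z_{k+1}$ is determined before $h_k$ is sampled. Applying (1) to $\Phi(\cdot,z_{k+1})$ thus yields
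$$\mathbb E_k\Phi(w_{k+1},z_{k+1})\le\Phi(w_k,z_{k+1})-\tfrac\alpha2\|p\|^2+\tfrac32\alpha r^2+\alpha e^2+\tfrac12L_\Phi C^2\alpha^2. \tag{10}$$

**Summation.** Add (9) and (10). The $r^2$ terms cancel, leaving
$$\mathbb E\|\nabla F(w_k)\|^2\le\frac2\alpha\,\mathbb E\big[\Phi(w_k,z_k)-\Phi(w_{k+1},z_{k+1})\big]+L_\Phi C^2\alpha+2\,\mathbb Ee^2.$$
Lemma 5.2 and the inequality $(x+y)^2\le(1+\mu/L)x^2+(1+L/\mu)y^2$ bound $2\,\mathbb Ee^2$ by the last two terms of (6). Average over $k<K$ and use $\Phi\ge\inf F$. ∎

### B.4 Proof of Corollary 6.2

If $\beta>1/(2L)$, then $\beta\le A/(4\mu\sqrt K)$ gives $1<AL_y/(2\sqrt K)$. Lemma 5.1(a) then already gives
$$\|\nabla F\|^2\le(1+L_y)^2L_{f,0}^2\le D/\sqrt K.$$

Otherwise (5) holds, because $T\mu\beta=A\alpha/4$ and $A\ge8L_fL_y$. Using $L_f\le A/(8L_y)$ and $\alpha\le K^{-1/2}$, the third term of (6) is at most
$$\frac{(\mu+L)^2}{L^2}\cdot\frac{L_fA}{8L_y}\cdot\frac{\sigma^2A}{4\mu^2T\sqrt K}=\gamma_0\Big(\frac{\mu+L}{8\mu L}\Big)^2\frac1{T\sqrt K}.$$
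The other terms sum to at most $D/\sqrt K$, since
$$\frac1{\alpha K}\le\frac{1+\bar\alpha_1^{-1}+\bar\alpha_2^{-1}}{\sqrt K},\qquad b^2\le L_y^2L_{f,0}^2\exp(-2N/L_y)\le\frac{L_y^2L_{f,0}^2}{\sqrt K}.\qquad∎$$

### B.5 Proof of Proposition 7.1

Condition (8) implies $M'<\sqrt6\,e^{-\kappa/2}Ma$. We have $a\le\kappa/(1+e^\kappa)$, and $\sqrt6\,\kappa e^{-\kappa/2}<1/2$ for $\kappa\ge8$. So (8) gives
$$4M'<Ma,\qquad 2M'<M/(1+e^\kappa). \tag{11}$$

(a) On $[-1,1]$ we have $\psi''\ge a$. The second derivative of $\mathcal L$ in direction $(t,v)$ is therefore at least
$$(M+2M')at^2+\sum_i\omega_i\big(2M'tv_i+Mav_i^2\big).$$
Setting $v=0$ proves the first claim. Since $2tv_i\ge-t^2-v_i^2$, the expression is at least $(Ma-2M')(t^2+\sum_i\omega_iv_i^2)$. By (11), this proves the second.

(b) For $x\ge-1$ we have $1/(1+e^\kappa)\le\psi'(x)\le1$. By (11) and $M'\ge1$, throughout the orthant
$$\partial_\tau\mathcal L\ge\frac M{1+e^\kappa}-2M'>0,\qquad \partial_{u_i}\mathcal L\ge\omega_i\Big(\frac M{1+e^\kappa}-1-M'\Big)>0.$$
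So $\mathcal L$ is strictly increasing in every coordinate.

(c) Since $0\le\psi(x)-\max(x,0)\le(\log2)/\kappa$, we have $\mathcal L_0\le\mathcal L\le\mathcal L_0+\varepsilon$ on the cube, where
$$\mathcal L_0(\tau,u)=R(u)+M'\sum_i\omega_i\,|s_i-\tau|\,\big|u_i-\mathbb I[s_i>\tau]\big|.$$
Evaluating at an optimal threshold and its labels shows that $\min\mathcal L\le R^*+\varepsilon$, where $R^*$ is the optimal cost.

Now let $(\tau,u)$ minimize $\mathcal L$. The function $\mathcal L_0(\tau,\cdot)$ is affine on $[0,1]^n$, and $|\partial_{u_i}R|\le\omega_i$. It therefore has a binary minimizer $v$ with $v_i=\mathbb I[s_i>\tau]$ whenever $|s_i-\tau|\ge1/M'$.

At most one score is closer to $\tau$ than $1/M'$. Either label for that score is realized by placing the threshold at the score or just below it. Hence $v$ is the labeling of a threshold within $1/M'$ of $\tau$, and its cost is
$$R(v)\le\mathcal L_0(\tau,v)\le\mathcal L(\tau,u)\le R^*+\varepsilon.\qquad∎$$
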